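# Schatten-q plus ℓ_q Minimization with Small q Attains the Exact Recovery Limit of Random Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract** The Schatten-$q$ plus $\ell_q$ model of robust principal component analysis (PCA) is a standard test problem for nonconvex splitting methods. We determine how much it can recover in a random setting. Let $L^*$ be an $n\times n$ matrix of rank $\lfloor\delta n\rfloor$ with Gaussian factors. Corrupt each entry independently with probability $\rho$, by errors that have a bounded density and magnitudes bounded above and below on the scale of the entries of $L^*$. Suppose that $\rho<(1-\delta)^2$. We prove that, for an explicit weight and all $q$ below a constant independent of $n$, the true decomposition is the unique global minimizer with probability tending to one. If $\rho>(1-\delta)^2$, no estimator recovers it. An error bound for the noisy three-block model is also obtained.

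**Keywords** nonconvex optimization; robust principal component analysis; Schatten quasi-norm; exact recovery; sharp threshold

**2000 MR Subject Classification** 90C26; 15A52; 62H25

## 1 Introduction

We study the nonconvex decomposition problem

$$\min_{L,S}\ \sum_i\sigma_i(L)^q+\gamma\sum_{i,j}|S_{ij}|^q,\qquad\text{s.t. } L+S=M,\tag{1.1}$$

where $M\in\mathbb R^{n\times n}$, $0<q<1$, $\gamma>0$, and $\sigma_i(L)$ are the singular values of $L$. The data have the form $M=L^*+S^*$, with $L^*$ of rank $r$ and $S^*$ sparse.

A noisy three-block version of (1.1) with $q=1/2$ is the test model for the Bregman ADMM of Wang, Cao and Xu [20] and for the partially symmetric ADMM of Liu, Jian and Ma [10]. Their theorems give convergence to a critical point, but the experiments in [10] measure the distance to $(L^*,S^*)$. Those experiments use Gaussian factors of rank up to $0.3n$, with up to 10% of the entries corrupted. This raises a question that precedes any algorithm: when the rank and the number of errors are both proportional to the size of the problem, is $(L^*,S^*)$ the solution of the model?

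For $q=1$, Chandrasekaran et al. [3] gave deterministic recovery conditions. Candès et al. [2] proved recovery from a small constant fraction of random errors when $r\le cn/(\mu_0\log^2n)$, where $\mu_0$ measures incoherence; see also [4]. For matrix completion, the sample size was recently lowered to $O(\mu_0nr\log n)$ [23], which still exceeds $n^2$ at linear rank. McCoy and Tropp [12] obtained sharp bounds for convex demixing, but after a random rotation of the whole matrix space. Nonconvex formulations are analyzed in [7, 9, 11, 16].

On the other hand, the truth has $r(2n-r)+\|S^*\|_0$ degrees of freedom and $M$ has $n^2$ entries. With $r=\delta n$ and $\|S^*\|_0=\rho n^2$, this suggests the limit

$$\rho=(1-\delta)^2.\tag{1.2}$$

Dimension counts of this kind are attained for generic linear measurements [22]. Here the sparsity basis is fixed, the support is unknown, and the decoder is prescribed. To our knowledge, no earlier guarantee for robust PCA reaches (1.2).

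### 1.1 Main Contribution

Under the random model of Assumption H below, we prove that (1.1) with

$$\gamma=\frac{n^{q/2}}{2(n-r)}$$

recovers $(L^*,S^*)$ exactly at every point below the curve (1.2), provided that $q\le q_0$ (Theorem 3.1). The constant $q_0>0$ depends on $\delta$, $\rho$ and the error law, but not on $n$. Above the curve every estimator fails (Theorem 4.1). The result concerns global minimizers, and $q_0$ is not explicit.

Competitors that differ from the truth in a positive fraction of the degrees of freedom are excluded by a volume estimate. It is a quantitative relative of the stress-matrix criterion for unique completion [17]. The remaining competitors split into a few dense rows and columns and a part with few parameters. This division is in the spirit of [15]. Counting sparse low-rank matrices through sparse spanning rows and columns goes back to [6].

### 1.2 Notation and Elementary Results

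Distances between matrices are Frobenius distances, and $P_{\mathcal A}$ is the orthogonal projector onto a subspace $\mathcal A$. For a set $F$ of positions, $\mathbb R^F$ is the space of matrices supported on $F$, with projector $P_F$. The space $\mathcal A\otimes\mathcal B$ consists of the matrices with columns in $\mathcal A$ and rows in $\mathcal B$. We write "w.h.p." for "on an event whose probability tends to one as $n\to\infty$". Constants $c,C$ may depend on the parameters of Assumption H.

For a matrix $A$ of any shape, put $s_i(A)=\sigma_i(A)/\sqrt n$ and $\operatorname{rk}_uA=\#\{i:s_i(A)\ge u\}$. Then

$$\operatorname{rk}_{u+v}(A+B)\le\operatorname{rk}_uA+\operatorname{rk}_vB,\qquad n\operatorname{rk}_uA\le\|A\|_F^2/u^2.\tag{1.3}$$

For $0<x\le1$, let $\nu_x(\mathcal A,\mathcal B)$ be the number of principal angles between $\mathcal A$ and $\mathcal B$ with sine less than $x$. It is symmetric, and it counts the singular values of $P_{\mathcal B^\perp}|_{\mathcal A}$ below $x$. Hence, if the columns of $A$ lie in $\mathcal A$,

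$$\operatorname{rk}_uA\le\operatorname{rk}_{xu}(P_{\mathcal B^\perp}A)+\nu_x(\mathcal A,\mathcal B).\tag{1.4}$$

Also,

$$\nu_x(\mathcal A,\mathcal B)\le(1+x^2)\dim\mathcal A-\operatorname{tr}(P_{\mathcal A}P_{\mathcal B^\perp}).\tag{1.5}$$

We use two results from [1]. Mirsky's inequality is $\sum_i|s_i(A+B)-s_i(A)|\le\sum_is_i(B)$. Weyl's majorant theorem gives $\sum_i\varphi(|\lambda_i(A)|)\le\sum_i\varphi(\sigma_i(A))$ for square $A$ whenever $\varphi(e^x)$ is convex and nondecreasing.

**Lemma 1.1** [14, 21]. *Any $N$ real polynomials of degree at most three in $p$ variables have at most $(C+CN/p)^p$ sign patterns in $\{-,0,+\}^N$.*

**Lemma 1.2** [8]. *Let $A$ be within distance $\xi$ of a matrix of rank at most $k$, and let $l\ge k$. The span $\mathcal C$ of some set of at most $l$ columns of $A$ satisfies $\|A-P_{\mathcal C}A\|_F^2\le\frac{l+1}{l+1-k}\xi^2$.*

A *$p$-parameter family* is the image of $\mathbb R^p$ under a polynomial map of degree at most three. The parameters need not be bounded.

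**Lemma 1.3.** *Let $\mathcal P$ be a $p$-parameter family in a space of dimension at most $N$, and let $0<\tau,x\le1$.*

*(i) For $R\ge1$, the part of $\mathcal P$ of norm at most $R\sqrt N$ is covered by $(CR)^N\tau^{-p}$ sets of diameter $\tau\sqrt N$.*

*(ii) Let $\xi$ have at most $N$ independent coordinates, bounded and with bounded densities. If a linear contraction $\Lambda$ has $D$ singular values at least $x$, then*
$$\mathbb P\big(\operatorname{dist}(\Lambda\xi,\mathcal P)\le\tau\sqrt N\big)\le(C/x)^N\tau^{D-p}.$$

*(iii) Let $U$ be the kernel of a standard Gaussian $(n-r)\times n$ matrix $G$, and let $\mathcal P$ consist of $n\times j$ matrices. The probability that $\|G\|\le3\sqrt n$ and some $A\in\mathcal P$ has orthonormal columns with $\|P_{U^\perp}A\|\le\tau$ is at most $C^{nj}\tau^{j(n-r)-p}$.*

*Proof.* A ball of radius $R\sqrt N$ in dimension $j\le N$ has volume at most $C^NR^j$.

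(i) The ball meets at most $(CR)^N$ unit lattice cubes. Divide each by a grid of mesh $\tau$. If $p\le N$, Lemma 1.1 shows that $\mathcal P$ meets at most $(CN/(p\tau))^p\le C^N\tau^{-p}$ cells. If $p>N$, count all cells.

(ii) The points $\xi$ with $\Lambda\xi$ near one set of the cover lie in a product of two balls. One has dimension $D$ and radius $2\tau\sqrt N/x$, and the other has radius $C\sqrt N$. Sum the volumes.

(iii) Apply (i) to $\sqrt n\,\mathcal P$, and choose a representative $\hat A$ with orthonormal columns in each set that contains one. The event implies $\|G\hat A\|_F\le6\tau\sqrt{nj}$ for some $\hat A$. The matrix $G\hat A$ is standard Gaussian in dimension $j(n-r)$. □

### 1.3 Organization

Sect. 2 establishes the probabilistic estimates, and Sect. 3 proves exact recovery. Sect. 4 treats sharpness and noise. Sect. 5 contains concluding remarks.

## 2 Properties of the Random Model

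**Assumption H.** Fix $\delta,\rho\in(0,1)$ and put $r=\lfloor\delta n\rfloor$. The following three ingredients are independent.

(i) $L^*=XY^\top/\sqrt n$, where $X,Y\in\mathbb R^{n\times r}$ have independent standard Gaussian entries.

(ii) Each position belongs to the support $\Omega$ of $S^*$ independently with probability $\rho$.

(iii) The nonzero values of $S^*$ are independent, with a fixed bounded density supported in $\{x:a\le|x|\le b\}$, where $0<a<b<\infty$.

Let $U,V$ be the column and row spaces of $L^*$. They are independent and uniformly distributed, so Lemma 1.3(iii) applies to each. Put

$$\mathcal T=U\otimes\mathbb R^n+\mathbb R^n\otimes V,\qquad Q(H)=P_{U^\perp}HP_{V^\perp},\qquad\mathcal N=(\mathcal T+\mathbb R^\Omega)^\perp.$$

Thus $Q=P_{\mathcal T^\perp}$ and $\dim\mathcal T=r(2n-r)$. In Sect. 2 and Sect. 3 we assume

$$\beta:=(1-\delta)^2-\rho>0.$$

In particular $c_1:=(1-\delta-\rho)/2>0$. Let $\Omega_i$ be row $i$ of $\Omega$. Standard Gaussian and binomial bounds [19] give the following facts, and their transposes, w.h.p.

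- The singular values of $X/\sqrt n$ and $Y/\sqrt n$ lie in $[c,C]$. After enlarging $[a,b]$, we may assume that it contains $1$ and all nonzero $s_i(L^*)$.
- For all $i$, we have $||\Omega_i|-\rho n|\le n^{2/3}$, and the least angle between $V$ and $\mathbb R^{\Omega_i}$ is at least $c$.
- For all $i$ and $j\notin\Omega_i$, the projection of $e_j$ onto $V^\perp\cap\mathbb R^{\Omega_i^c}$ has squared norm at least $c_1$.

The angle bound follows from the least singular value of the rows of $Y$ outside $\Omega_i$. The last fact holds because $V^\perp\cap\mathbb R^{\Omega_i^c}$ is a uniform subspace of $\mathbb R^{\Omega_i^c}$ of codimension $r$.

**Lemma 2.1.** *For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p.*

*(i) $\nu_\eta(\mathbb R^\Omega,\mathcal T)\le\varepsilon n^2$;*

*(ii) $\operatorname{tr}(P_EP_{\mathcal N})\ge\beta|E|-\varepsilon n^2$ for all $E\subset\Omega^c$;*

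*(iii) $\operatorname{tr}(P_{\mathcal A\otimes\mathbb R^n}P_{\mathcal N})\ge\beta n\dim\mathcal A-\varepsilon n^2$ for all subspaces $\mathcal A\subset U^\perp$.*

*Proof.* Fix a small $z>0$; the constants in $O(\cdot)$ may depend on it. Let $R=Q(zI+QP_\Omega Q)^{-1}Q$ and $G=zR$, viewed as matrices indexed by positions. Then $P_{\mathcal N}\preceq G\preceq Q$. Let $\ell_e$ be the value of $R_{ee}$ with $e$ removed from $\Omega$. By symmetry, $\ell=\mathbb E\ell_e$ does not depend on $e$.

For fixed $\Omega$, each $R_{ef}$ is an $O(1)$-Lipschitz function of $(P_U,P_V)$. Its variance is therefore $O(1/n)$, by concentration on the orthogonal group [13]. If $e\ne f$, its mean is zero: change the sign of a row or column containing exactly one of $e,f$.

By the Sherman–Morrison formula, changing the membership of $f$ changes $R_{ee}$ by $O(R_{ef}^2)$. Since $\sum_fR_{ef}^2=O(1)$, the resulting changes of $\mathbb E_{U,V}\ell_e$ are each $O(1/n)$ and have sum $O(1)$. The Efron–Stein inequality gives

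$$\mathbb E(\ell_e-\ell)^2=O(1/n).\tag{2.1}$$

We have $R_{ee}=\ell_e/(1+\ell_e)$ on $\Omega$ and $R_{ee}=\ell_e$ off $\Omega$. As $\operatorname{tr}G\ge\dim\mathcal N\ge(n-r)^2-|\Omega|$, it follows that $z\ell\ge\beta$. From $QP_\Omega R=Q-G$ and (2.1), w.h.p.

$$\Theta:=\operatorname{tr}G-(n-r)^2+|\Omega|=\sum_{e\in\Omega}\frac1{1+\ell_e}\le\frac{2z}{\beta}n^2.$$

The number $\Theta$ is also the sum of $z/(z+\sigma^2)$ over the $|\Omega|$ singular values $\sigma$ of $Q|_{\mathbb R^\Omega}$. This proves (i) with $\eta=\sqrt z$. Since $\operatorname{tr}(G-P_{\mathcal N})\le\Theta$, (2.1) also gives (ii).

For (iii), let $\Xi$ be diagonal, with entries $(1+\ell_e)/\rho$ on $\Omega$ and $-1/(1-\rho)$ off $\Omega$. Adding $e$ to $\Omega$ divides row $e$ of $R$ by $1+\ell_e$, so $\mathbb E_\Omega(\Xi R)=0$. Multiply by $Q$, replace $\ell_e$ by $\ell$ using (2.1), and use $QP_\Omega R=Q-G$. We obtain $\mathbb E\|\mathbb E_\Omega G-gQ\|_F^2=O(n)$ for a deterministic scalar $g$.

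Let $\operatorname{tr}_2$ be the partial trace over the column index. It increases Frobenius norms by a factor of at most $\sqrt n$. Changing one position of $\Omega$ changes $G$ by a semidefinite matrix of trace norm at most one, and hence changes $\operatorname{tr}_2G$ by at most one. By Efron–Stein again,

$$\mathbb E\|\operatorname{tr}_2G-g(n-r)P_{U^\perp}\|_F^2=O(n^2).$$

Thus w.h.p. $\operatorname{tr}(P_{\mathcal A\otimes\mathbb R^n}G)=g(n-r)\dim\mathcal A+o(n^2)$, uniformly in $\mathcal A\subset U^\perp$. Taking $\mathcal A=U^\perp$ shows $g(n-r)\ge(\beta-o(1))n$. Subtracting $\Theta$ proves (iii). □

The next lemma says that an approximate decomposition needs extra parameters for each new support position and each new column direction.

**Lemma 2.2.** *For every $\varepsilon>0$ there are $\eta,\tau_0\in(0,1)$ such that w.h.p. the following holds for all $0<\tau\le\tau_0$. Suppose that*

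$$\|M-L_1-L_2-S'\|_F\le2\tau n,\qquad s_1(L_1)\le\tau^{-\eta}.$$

*Let $r_i=\operatorname{rank}L_i$, let $\Omega'$ be the support of $S'$, and let $U_1$ be the column space of $L_1$. Put $\alpha=r_1-\nu_{\tau^\eta}(U_1,U)$. Then*

$$\sum_{i=1}^2r_i(2n-r_i)+|\Omega'|\ge r(2n-r)+|\Omega|+\beta\max\{|\Omega'\setminus\Omega|,n\alpha\}-\varepsilon n^2.\tag{2.2}$$

*Proof.* We prove (2.2) with $9\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Condition on $\Omega$. Choose an integer $j\ge1$ with $2^{-j}\le\varepsilon$ and put $\eta=\varepsilon/j$. Rounding $\tau$ to a power of two changes only constants below.

**Step 1.** Regard $z=(X,Y,S^*)$ as a point of a space of dimension $N_0\le3n^2$. Its density is at most $C^{n^2}$. Let $B$ be the unit ball of the norm $\max\{\|X\|/\sqrt n,\|Y\|/\sqrt n,\|S^*\|_F/n\}$. It lies in a Euclidean ball of radius $2n$. Its volume is at least $C^{-n^2}$, since $3B$ has standard Gaussian measure at least $1/2$.

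Fix a subspace $\mathcal W$ and a matrix $M_0$, and let

$$f(z)=P_{\mathcal W^\perp}(XY^\top/\sqrt n+S^*-M_0).$$

Let $A$ be the set of $z\in CB$ at which $\|f(z)\|_F\le C\tau n$ and $f'(z)$ has at least $D$ singular values of size at least $\tau^{2\eta}$. We claim that

$$\mathbb P(z\in A)\le C_\varepsilon^{n^2}\tau^{D-3\varepsilon n^2}.\tag{2.3}$$

We may assume $0\le D\le n^2$. For $\sqrt\tau\le u\le1$, take a maximal $u$-separated set of points $z_0\in A$ in the above norm. It has at most $\operatorname{vol}(A+uB)/\operatorname{vol}(uB/2)$ elements, and the sets $z_0+2uB$ cover $A+u^2B$.

On each piece of this cover, $\|f'(z_0)(z-z_0)\|_F\le Cu^2n$, because $f$ is quadratic. Each piece therefore has volume at most $C^{n^2}u^{N_0}(u\tau^{-2\eta})^D$. Hence

$$\operatorname{vol}(A+u^2B)\le C^{n^2}(u\tau^{-2\eta})^D\operatorname{vol}(A+uB).$$

Applying this with $u=\tau^{1/2},\dots,\tau^{2^{-j}}$ proves (2.3).

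**Step 2.** Approximate $U_1$ by a subspace $\hat U$ from a net of mesh $\tau^{1+\eta}$ in the operator norm of the projectors. By [18], the net has at most $(C\tau^{-1-\eta})^{r_1(n-r_1)}$ elements. Put $\mathcal W=\hat U\otimes\mathbb R^n+\mathbb R^{\Omega'}$. Then $\|P_{\mathcal W^\perp}(M-L_2)\|_F\le C\tau n$.

By choosing basis rows, the matrices of rank $r_2$ are covered by at most $2^n$ families with $r_2(2n-r_2)$ parameters. Since $\|M\|_F\le Cn$, Lemma 1.3(i) replaces $P_{\mathcal W^\perp}L_2$ by one of $C^{n^2}\tau^{-r_2(2n-r_2)}$ fixed matrices $M_0$.

**Step 3.** Work on the event of Lemma 2.1 and put $E=\Omega'\setminus\Omega$. The map $P_{U^\perp}$ is bounded below by $c\tau^\eta$ on an $\alpha$-dimensional subspace of $\hat U$. Let $\mathcal A$ be the image of that subspace.

By (1.5), $P_{\mathcal N}$ is bounded below by $\sqrt\varepsilon$ on a subspace of $\mathbb R^E$ of dimension at least $\beta|E|-2\varepsilon n^2$. The same holds on a subspace of $\mathcal A\otimes\mathbb R^n$ of dimension at least $\beta n\alpha-2\varepsilon n^2$. The latter lifts to $\hat U\otimes\mathbb R^n$, since $P_{\mathcal N}$ vanishes on $U\otimes\mathbb R^n$. Consequently, for $x=c\sqrt\varepsilon\,\tau^\eta$,

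$$\nu_x(\mathcal W,\mathcal N^\perp)\le r_1n+|\Omega'|-\beta\max\{|E|,n\alpha\}+2\varepsilon n^2.$$

The derivative of $XY^\top/\sqrt n$ has a bounded right inverse on $\mathcal T$. By Lemma 2.1(i), the sum map $\mathcal T\times\mathbb R^\Omega\to\mathcal N^\perp$ is bounded below by $c_\varepsilon$ on a subspace of codimension at most $\varepsilon n^2$. Thus, for small $\tau_0$, we have $z\in A$ with

$$D=r(2n-r)+|\Omega|-r_1n-|\Omega'|+\beta\max\{|E|,n\alpha\}-3\varepsilon n^2.$$

If (2.2) fails with $9\varepsilon$, then $D\ge r_1(n-r_1)+r_2(2n-r_2)+6\varepsilon n^2$. Summing (2.3) over $\Omega',r_1,r_2,\alpha,\hat U,M_0$ gives at most $C_\varepsilon^{n^2}\tau^{2\varepsilon n^2}$. The sum over dyadic $\tau\le\tau_0$ tends to zero when $\tau_0$ is small. □

**Lemma 2.3.** *For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p. the following holds. If $\operatorname{rk}_\eta Q(H)\le\eta n$ and $\#\{e\notin\Omega:|H_e|\ge\eta\}\le\eta n^2$, then*

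$$n\operatorname{rk}_1H+\#\{e:|H_e|\ge1\}\le\varepsilon n^2.$$

*Proof.* **Step 1.** We bound the number of entries. Generate $\Omega$ by independently thinning a Bernoulli set $\Omega^+$ of density $\rho+\beta/2$. Fix $\varepsilon_1>0$. Lemma 2.1(i) for $\Omega^+$ gives a subspace $\mathcal K\subset\mathbb R^{\Omega^+}$ of dimension at most $\varepsilon_1n^2$, and a linear map $\Lambda$ into $\mathbb R^{\Omega^+}$ of norm at most $C_{\varepsilon_1}$, such that $A-\Lambda Q(A)\in\mathcal K$ for all $A\in\mathbb R^{\Omega^+}$.

For $\eta\le\varepsilon_1$, it follows that $P_{\Omega^+}H$ is within $2C_{\varepsilon_1}\eta n$ of some $\hat H\in\mathcal K+\Lambda(R-Q(Z))$. Here $\operatorname{rank}R\le\varepsilon_1n$ and $Z$ has at most $\varepsilon_1n^2$ nonzero entries.

By Lemma 1.1, the sets $F=\{e:|\hat H_e|\ge1/2\}$ form a collection of size at most $\exp(C\varepsilon_1\log(1/\varepsilon_1)n^2)$. This collection depends only on $U,V,\Omega^+$. Chernoff's bound for the thinning shows that w.h.p. all its members satisfy

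$$|F|\le C|F\setminus\Omega|+C\varepsilon_1\log(1/\varepsilon_1)n^2.$$

Both $|F\setminus\Omega|$ and $\#\{e\notin F:|H_e|\ge1\}$ are $O_{\varepsilon_1}(\eta n^2)$. Choose first $\varepsilon_1$ and then $\eta$ small.

**Step 2.** Fix $\varepsilon_2>0$ and let $Z$ range over matrices with at most $\varepsilon_2n^2$ nonzero entries. Split an orthonormal basis of $V^\perp$ into three blocks $V_g$ of at most $(n-r)/2$ columns. Put $j=\lceil4\varepsilon_2n^2/(n-r)\rceil$.

For a fixed support, the $n\times j$ matrices $ZV_gW$ form a family with at most $\varepsilon_2n^2+j(n-r)/2$ parameters. Apply Lemma 1.3(iii) and sum over the supports. For some $x=x(\varepsilon_2)>0$, w.h.p. $\nu_x(\operatorname{col}(ZV_g),U)<j$ for all $Z$ and $g$. In the same way, split $Z$ into $O(1)$ groups of at most $(n-r)/2$ rows. Their row spaces satisfy this bound relative to $V$.

By (1.3) and (1.4), there is $x'=x'(\varepsilon_2)>0$ with

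$$\operatorname{rk}_{1/2}Z\le C\operatorname{rk}_{x'}Q(Z)+C\varepsilon_2n.$$

Apply Step 1 to $H/v$, with $v$ much smaller than $x'\sqrt{\varepsilon_2}$, and let $Z$ consist of the entries of $H$ of size at least $v$. Since $\|H-Z\|_F\le vn$, (1.3) gives $\operatorname{rk}_1H\le C\varepsilon_2n$ for small $\eta$. □

The last two lemmas handle perturbations with $o(n^2)$ degrees of freedom.

**Lemma 2.4.** *For integers $k\ge1$ and $nk\le s\le n^2$, there is a deterministic collection $\mathcal F(k,s)$ of sets of positions with*

$$\log|\mathcal F(k,s)|\le Cnk\log\frac{2s}{nk}$$

*and the following property. If $Z$ has at most $s$ nonzero entries and is within $\xi$ of a matrix of rank at most $k$, then some $\hat Z$ within $2\xi$ of $Z$ satisfies $\{e:|\hat Z_e|\ge u\}\in\mathcal F(k,s)$ for all $u>0$. Moreover, w.h.p., for all $k,s$ and $F\in\mathcal F(k,s)$,*

$$|F|\le C|F\setminus\Omega|+Cnk\log\frac{2s}{nk}.\tag{2.4}$$

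*Proof.* Put $d_0=\sqrt s\ge k$. For $d=2d_0,4d_0,\dots$ below $2n$, group the rows whose number of nonzero entries lies in $(d/2,d]$. Such a group has at most $2s/d\le d$ rows. Remove these groups, and treat the columns of the remainder in the same way. The final block has at most $d_0$ nonzero entries in each row and column. The squared distances of all these blocks from rank $k$ have sum at most $\xi^2$.

Apply Lemma 1.2 with $l=2k$. A row group is approximated by linear combinations of $2k$ rows with at most $d$ nonzero entries each. Once the supports are fixed, this is a family with at most $4kd$ parameters and $2sn/d$ entries. Column groups are treated likewise. Projecting the final block on both sides gives a family with at most $8kd_0$ parameters and $n^2$ entries. The total error is at most $2\xi$.

For each $d$, including $d_0$, count the choices of the group, the supports and, by Lemma 1.1, the threshold patterns. The logarithm of the count is at most

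$$Ckd\Big(\log\frac{2s}{nk}+\log\frac{4n}{d}\Big).$$

The families are invariant under scaling, so one threshold suffices. Summing over $d$ proves the size bound. Chernoff's bound and a union bound give (2.4). □

Call a subspace of $\mathbb R^n$ *$(j,p)$-sparse* if it is spanned by at most $j$ vectors having at most $p$ nonzero entries in total.

**Lemma 2.5.** *For every $0<\varepsilon\le1/9$ there is $\eta\in(0,1)$ such that w.h.p. the following statements and their transposes hold for all integers $n/2\le m\le\varepsilon^8n^2$. Put $h=m/(\varepsilon^3n)$.*

*(i) If $\mathcal A$ is $(3h,p)$-sparse, then $(n-r)\nu_\eta(\mathcal A,U)\le p+2\varepsilon m$.*

*(ii) Let $I$ be a set of at most $h$ rows, let $\mathcal B$ be $(3h,3\varepsilon m)$-sparse, and let $K\subset\Omega$, $E\subset\Omega^c$ be sets of positions in these rows. Suppose that $A\in\mathbb R^{I\times n}$ has $\operatorname{rank}(AP_{(V+\mathcal B)^\perp})\le\kappa$, and that $S^*_I-A$ is within $\eta\sqrt m$ of a matrix supported on $(\Omega_I\setminus K)\cup E$. Then*

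$$|K|\le(1-c_1)|E|+(n-r)\kappa+6\varepsilon m.$$

*(iii) Let $k=\lceil m/(\varepsilon n)\rceil$, let $F\in\mathcal F(k,nk)$ have at most $2m/\varepsilon$ elements, and let $K\subset F\cap\Omega$. Suppose that $\|P_K(S^*-A)\|_F\le\eta\sqrt m$ for some $A\in\mathcal A\otimes\mathcal B$, where $\mathcal A,\mathcal B$ are $(3h,3\varepsilon m)$-sparse. Then $|K|\le8\varepsilon m$.*

*Proof.* Note that $9h^2\le\varepsilon m$. In each part there are at most $C_\varepsilon^m$ choices of the integers, index sets and supports. It suffices to bound the probability of a violation for each choice by $C_\varepsilon^m\eta^{\varepsilon m}$.

(i) If $\nu_\eta(\mathcal A,U)=j$, then $\mathcal A$ contains an orthonormal $j$-frame as in Lemma 1.3(iii). It belongs to a family with at most $p+9h^2$ parameters.

(ii) Condition on $V$ and $\Omega$. In $\mathbb R^{I\times n}$, put

$$\mathcal W=\mathbb R^I\otimes V+\mathbb R^{(\Omega_I\setminus K)\cup E},\qquad\mathcal W_0=\mathbb R^I\otimes V+\mathbb R^{\Omega_I}.$$

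By the facts listed after Assumption H, the second sum is direct with angle at least $c$, and $\operatorname{tr}(P_{\mathcal W}P_{\mathcal W_0^\perp})\ge c_1|E|$. Apply (1.5) with $x=\varepsilon^2$. It follows that $P_{\mathcal W^\perp}|_{\mathbb R^{\Omega_I}}$ has at least

$$|K|-(1-c_1)|E|-\varepsilon m$$

singular values of size at least $c\varepsilon^2$.

We may assume $\kappa\le h$. Modulo $\mathbb R^I\otimes V$, the matrix $A$ is the sum of a matrix with rows in $\mathcal B$ and a matrix of rank at most $\kappa$ with rows in $V^\perp$. Hence $P_{\mathcal W^\perp}A$ lies in a family with at most $(n-r)\kappa+3\varepsilon m+4h^2$ parameters. Apply Lemma 1.3(ii).

(iii) The matrix $A$ lies in a family with at most $6\varepsilon m+9h^2$ parameters. Apply Lemma 1.3(ii) to the entries in $K$. □

## 3 Recovery Analysis

Up to a positive factor, the objective of (1.1) with our choice of $\gamma$ is

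$$J_q(L,S)=2(n-r)\sum_is_i(L)^q+\sum_e|S_e|^q.$$

For a matrix $H$, define

$$\Delta=J_q(L^*+H,S^*-H)-J_q(L^*,S^*),\qquad\mu(u)=n\operatorname{rk}_uH+\#\{e:|H_e|\ge u\}.$$

**Theorem 3.1** (Exact recovery). *Suppose that Assumption H holds and $\rho<(1-\delta)^2$. There are $q_0,c>0$, depending only on $\delta$, $\rho$ and the error law, such that w.h.p.*

$$\Delta\ge c\,u^q\mu(u)\qquad\text{for all }q\in(0,q_0],\ H\in\mathbb R^{n\times n},\ u\in(0,1].\tag{3.1}$$

*In particular, for all these $q$, $(L^*,S^*)$ is the unique global minimizer of (1.1) with $\gamma=n^{q/2}/(2(n-r))$.*

*Proof.* Suppose not. For each integer $j\ge9$, take $q_0=c=1/j$. There is then a realization with $n\ge j$ that violates (3.1) and satisfies all conclusions of Sect. 2 for $\varepsilon=1/9,\dots,1/j$. This gives a sequence of counterexamples with $n\to\infty$ and $q\to0$. All limits below refer to this sequence, and the rest of the proof is deterministic.

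**Step 1. Choice of a scale.** Put $t_1=2^{-1/q}$ and $\mathfrak m=\max_{0<u\le t_1}u^q\mu(u)>0$. Then $\mu(u)\le2\mathfrak m u^{-q}$ on $(0,1]$, and $\Delta\le o(\mathfrak m)$.

If $\mu(t_1)/\mathfrak m$ is bounded away from zero on a subsequence, pass to it and put $t=t_1$. Otherwise let $t$ attain the maximum. Define

$$m=\lceil\mathfrak m t^{-q}\rceil,\qquad u_\lambda=t\lambda^{1/q}\quad(0<\lambda\le1).$$

We may assume that $t^q$ and $m/n^2$ converge. For fixed $\lambda<\lambda'$ we have $u_\lambda/u_{\lambda'}\to0$. Also, for some $c_0>0$,

$$\mu(t)\ge c_0m,\qquad\mu(u_\lambda)\le m/\lambda,\qquad\mu(t_1)\le m.\tag{3.2}$$

For $u_\lambda\le u\le1$,

$$n\sum_i\min\{s_i(H),u\}^2+\sum_e\min\{|H_e|,u\}^2=\int_0^u2v\mu(v)\,dv\le\frac{4u^2m}{\lambda}.\tag{3.3}$$

If $\operatorname{rk}_{u_{7/8}}H=0$, then (3.3) gives $\mu(t)=o(m)$, contrary to (3.2). So this rank is positive, and $m\ge n/2$.

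Write $\Delta=2(n-r)\Delta_L+\Delta_S$, where $\Delta_L$ and $\Delta_S$ are the changes of the two sums in $J_q$. Put

$$r_u=\operatorname{rk}_u(L^*+H),\quad E_u=\{e\notin\Omega:|H_e|\ge u\},\quad K_u=\{e\in\Omega:|S^*_e-H_e|<u\}.$$

Thus $E_u$ contains the new errors and $K_u$ the cancelled ones. For every fixed $\eta\le a/2$,

$$\begin{aligned}\Delta_L&\ge\int_0^\eta(r_u-r)\,d(u^q)-C_\eta q\,\mathfrak m/n,\\ \Delta_S&\ge\int_0^\eta(|E_u|-|K_u|)\,d(u^q)-C_\eta q\,\mathfrak m.\end{aligned}\tag{3.4}$$

To see this, let $g(x)=(\min\{x,b\}^q-\eta^q)_+$. Then $x^q\ge\min\{x,\eta\}^q+g(x)$, with equality for $x\le b$. The function $g$ is monotone, and its supremum and Lipschitz constant are $O_\eta(q)$. Use interlacing for the part of $H$ with $s_i(H)\ge1$ and Mirsky's inequality for the rest; for the entries, use the two bounds on $g$ directly. The weighted changes in the sums of $g$ are at most $C_\eta q\int_0^1\mu(u)\,du\le4C_\eta q\,\mathfrak m$.

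Finally, by (1.3),

$$n(r-r_u)_++|K_u|\le\mu(a/2)\le\mu(t_1)\qquad(u\le a/2).\tag{3.5}$$

**Step 2. The case $t^q\to0$.** Here $\mu(t_1)=o(\mathfrak m)$, by the choice of $t$. The functions $r_u$ and $|E_u|$ are nonincreasing. So (3.4) and (3.5) imply, for every fixed $\lambda$,

$$n(r_{u_\lambda}-r)_++|E_{u_\lambda}|=o(m).\tag{3.6}$$

Let $v=t^{2/3}$, and obtain $H'$ from $H$ by deleting the singular components with $s_i(H)\ge v$. Their number is at most $mt^{q/3}/n=o(m/n)$.

In bases adapted to $U,V$, the leading $r\times r$ block of $L^*+H'$ has all $s_i\ge a/2$. Block elimination uses factors that are bounded and have bounded inverses. It leaves the Schur complement $Q(H')+W$, where $s_1(W)=O(v^2)=o(u_\lambda)$. Hence (3.6) gives, for every fixed $\lambda$,

$$n\operatorname{rk}_{u_\lambda}Q(H)=o(m).\tag{3.7}$$

**Step 3. The case $\lim m/n^2>0$ is impossible.** It suffices to show

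$$|E_{u_{1/2}}|=o(n^2),\qquad\operatorname{rk}_{u_{1/2}}Q(H)=o(n).\tag{3.8}$$

Indeed, Lemma 2.3 applied to $H/t$ then contradicts (3.2). By Step 2, we may assume $\lim t^q>0$.

Truncate the normalized singular values of $L^*+H$ and the entries of $S^*-H$ below $u\le\tau_0$. Lemma 2.2 with $L_1=0$ gives

$$2(n-r)(r_u-r)+|E_u|-|K_u|\ge(r_u-r)^2+\beta|E_u|-\varepsilon n^2.$$

This is where the weight $2(n-r)$ is needed: it is the derivative of $r(2n-r)$. Insert the inequality into (3.4). Since $\varepsilon$ is arbitrary, (3.6) follows in this case too.

Now fix $\varepsilon$, take $\eta$ from Lemma 2.2, and put $\tau=u_\lambda$ for a small fixed $\lambda$. Let $L_1$ and $L_2$ be the parts of $L^*+H$ with $s_i$ in $[\tau,\tau^{-\eta/2}]$ and above $\tau^{-\eta/2}$, respectively. Since $\sum_is_i(L^*+H)^q=O(n)$, we have $r_2\le C\lambda^{\eta/2}n\le\varepsilon n$.

Inequalities (2.2) and (3.6) give $\alpha=O(\varepsilon n)$. Therefore $P_{U^\perp}H=P_{U^\perp}(L^*+H)$ has at most $\alpha+r_2=O(\varepsilon n)$ values $s_i$ above $\tau^{\eta/2}+\tau$. For small $\lambda$, this threshold is below $u_{1/2}$. This proves (3.8).

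**Step 4. The structure of $H$ when $m=o(n^2)$.** Fix a small $\varepsilon$, and take $\eta,h$ from Lemma 2.5. From now on, constants in $O(\cdot)$ are independent of $\varepsilon$ unless it appears as a subscript. They may depend on $c_0$ and $\lim t^q$.

Let $Z$ consist of the entries of $H$ of size at least $u_\varepsilon$. It has at most $m/\varepsilon$ nonzero entries. By (3.3), it is within $O_\varepsilon(u_\varepsilon\sqrt m)$ both of $H$ and of a matrix of rank at most $m/(\varepsilon n)$.

Let $I$ and $J$ be the sets of rows and columns of $Z$ with more than $\varepsilon^2n$ nonzero entries. Then $|I|,|J|\le h$. Use Lemma 1.2 to select at most $2m/(\varepsilon n)$ columns, and as many rows, of $P_{I^c\times J^c}Z$. Let $\mathcal A$ be spanned by these columns and the $e_i$, $i\in I$. Define $\mathcal B$ similarly from the rows and $J$.

Both spaces are $(2h,3\varepsilon m)$-sparse. Lemmas 1.2 and 2.5(i) give

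$$\|P_{\mathcal A^\perp}HP_{\mathcal B^\perp}\|_F=O_\varepsilon(u_\varepsilon\sqrt m),\qquad\nu_\eta(\mathcal A,U)+\nu_\eta(\mathcal B,V)=O(\varepsilon m/n).\tag{3.9}$$

Moreover, on $I^c\times J^c$ the matrix $H$ is within $O_\varepsilon(u_\varepsilon\sqrt m)$ of an element of $\mathcal A\otimes\mathcal B$.

Put $B_1=HP_{(V+\mathcal B)^\perp}$ and $B_2=P_{(U+\mathcal A)^\perp}H$. We claim that

$$|E_{u_{1/4}}|+n\operatorname{rk}_{u_{1/4}}B_1+n\operatorname{rk}_{u_{1/4}}B_2=O(\varepsilon m).\tag{3.10}$$

By (3.9), $B_1$ is close to $P_{\mathcal A}B_1$. Also $P_{U^\perp}B_1=Q(H)P_{(V+\mathcal B)^\perp}$, and the transposed statements hold for $B_2$. If $t^q\to0$, the claim therefore follows from (1.4), (3.6), (3.7) and (3.9).

**Step 5. Proof of (3.10) when $\lim t^q>0$.** Let

$$\Phi(A)=\sum_i(s_i(A)^q-u_\varepsilon^q)_+=\int_{u_\varepsilon}^\infty\operatorname{rk}_uA\,d(u^q),\qquad W=P_{\mathcal A^\perp}HP_{\mathcal B^\perp}.$$

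Bound the first $\operatorname{rk}_{u_\varepsilon}H$ singular values of $W$ by (3.9) and Cauchy–Schwarz, and the others by those of $H$. This gives $\sum_is_i(W)=O_\varepsilon(u_\varepsilon m/n)$. The summand of $\Phi$ is $(q/u_\varepsilon)$-Lipschitz. By Mirsky's inequality, subtracting $W$ or a compression of it changes $\Phi$ by $o(m/n)$.

Decompose the target space as $\mathcal A\oplus((U+\mathcal A)\ominus\mathcal A)\oplus(U+\mathcal A)^\perp$, and the domain similarly. Then

$$L^*+H-W=\begin{pmatrix}*&*&\tilde B_1\\ *&L_0&0\\ \tilde B_2&0&0\end{pmatrix},\qquad L_0=P_{\mathcal A^\perp}L^*P_{\mathcal B^\perp},$$

where $\tilde B_i$ differs from $B_i$ by a compression of $W$. Compress to the singular vectors of the three antidiagonal blocks and reverse the block columns. The result is triangular, with their singular values on its diagonal. Weyl's majorant theorem gives

$$\Phi(L^*+H)\ge\Phi(L_0)+\Phi(B_1)+\Phi(B_2)-o(m/n).$$

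By (1.4) and (3.9), $\operatorname{rk}_uL_0\ge r-O(\varepsilon m/n)$ for $u\le\eta^2a$. For all $u$, we have $\operatorname{rk}_uL_0\ge\operatorname{rk}_uL^*-4h$, and $[\eta^2a,b]$ has $d(u^q)$-measure $o(1)$. By (3.5), the range $u<u_\varepsilon$ costs at most $\varepsilon m/n$. Consequently

$$\Delta_L\ge\Phi(B_1)+\Phi(B_2)-O(\varepsilon m/n).\tag{3.11}$$

Next let $u_\varepsilon\le u\le\eta_1$, where $\eta_1$ is a small constant depending on $\varepsilon$. Remove from $H$ the singular components of $B_1$ below $u$. By (3.3), they have norm $O_\varepsilon(u\sqrt m)$. So do the entries of $S^*-H$ outside $(\Omega\setminus K_u)\cup E_u$. Thus Lemma 2.5(ii) applies to the rows $I$ with $\kappa=\operatorname{rk}_uB_1$. Its transpose applies to the columns $J$. The overlap has at most $h^2\le\varepsilon m$ positions.

For the remaining positions, apply Lemma 2.4 to $Z$ with $k=\lceil m/(\varepsilon n)\rceil$, $s=nk$ and threshold $a/4$. The resulting set $F$ has at most $2m/\varepsilon$ elements. It contains all but $o(m)$ positions of $K_u$, because $|H_e|\ge a/2$ there. Lemma 2.5(iii) gives $|K_u\cap F\cap(I^c\times J^c)|\le8\varepsilon m$. Altogether,

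$$|K_u|\le(1-c_1)|E_u|+(n-r)(\operatorname{rk}_uB_1+\operatorname{rk}_uB_2)+O(\varepsilon m).$$

Combining this with (3.4), (3.5) and (3.11), we get

$$\Delta\ge(n-r)\Delta_L+c_1\int_{u_\varepsilon}^{\eta_1}|E_u|\,d(u^q)-O(\varepsilon m).$$

Since $\Delta\le o(m)$, it follows that

$$n\Delta_L\le O(\varepsilon m).\tag{3.12}$$

By (3.11), the integral and $n\Phi(B_i)$ are also $O(\varepsilon m)$. The interval $[u_\varepsilon,u_{1/4}]$ has measure $(1/4-\varepsilon)t^q$, so (3.10) follows by monotonicity.

**Step 6. The perturbation lies essentially in $\mathcal A\otimes\mathcal B$.** Let $A=HP_{\mathcal B^\perp}$ and $f(\lambda)=\operatorname{rk}_{u_\lambda}A$. Choose $\zeta\in(0,1)$ with $\chi:=(1+2\zeta)\rho/(1-\delta)<1$. Fix $1/4\le\lambda<\lambda'\le1/2$.

Put $Z'=P_{\Omega\cup E_{u_\lambda}}H$. By (3.3), $Z'P_{\mathcal B^\perp}$ is within $O(u_\lambda\sqrt m)$ both of $A$ and of a matrix of rank $f(\lambda)$. Select at most $\lfloor(1+\zeta)f(\lambda)\rfloor$ of its rows by Lemma 1.2. Let $\mathcal R$ be the span of the corresponding rows of $Z'$, and put $\mathcal R'=(\mathcal R+\mathcal B)\ominus\mathcal B$. Then $\|A-AP_{\mathcal R'}\|_F=O(u_\lambda\sqrt m)$.

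By (3.10) and the bound on the rows of $\Omega$, the space $\mathcal R+\mathcal B$ is $(3h,p)$-sparse with $p\le\chi(n-r)f(\lambda)+O(\varepsilon m)$. Lemma 2.5(i) gives

$$\nu_\eta(\mathcal R',V+\mathcal B)\le\nu_\eta(\mathcal R+\mathcal B,V)\le\chi f(\lambda)+O(\varepsilon m/n).$$

For the first inequality, write $P_{V+\mathcal B}x=v+y$ with $v\in V$ and $y\in\mathcal B$ linear in $x\in\mathcal R'$. Then $\|x-y\|\ge\|x\|$ and $\operatorname{dist}(x-y,V)=\operatorname{dist}(x,V+\mathcal B)$.

Since $AP_{(V+\mathcal B)^\perp}=B_1$, relations (1.3), (1.4) and (3.10) yield

$$f(\lambda')\le\chi f(\lambda)+O(\varepsilon m/n).$$

Start from $f(1/4)\le4m/n$ and iterate $\lceil\log\varepsilon/\log\chi\rceil$ times through levels between $1/4$ and $1/2$. We obtain $f(1/2)=O(\varepsilon m/n)$. The same holds for $P_{\mathcal A^\perp}H$. Hence $H_0=P_{\mathcal A}HP_{\mathcal B}$ satisfies

$$\operatorname{rk}_{2u_{1/2}}(H-H_0)=O(\varepsilon m/n).$$

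The matrix $L^*+H_0$ is the block diagonal matrix formed from $L^*$ and $H_0$, multiplied on its two sides by the sum maps of $U\times\mathcal A$ and $V\times\mathcal B$. By (3.9), these maps have only $O(\varepsilon m/n)$ singular values below $\eta/2$. Therefore

$$r_u\ge r+\operatorname{rk}_{9u/\eta^2}H-O(\varepsilon m/n)\qquad(u_{3/4}\le u\le\eta^2a/8).\tag{3.13}$$

**Step 7. The contradiction.** Let $k=\operatorname{rk}_{u_{7/8}}H\ge1$. Apply Lemma 2.4 to the entries of $H$ of size at least $u_{7/8}$, with $s=2m$ and threshold $t/2$. The approximation error is $o(t\sqrt m)$. The resulting set $F$ thus satisfies $\mu(t)\le nk+|F|+o(m)$ and, by (3.10), $|F\setminus\Omega|=O(\varepsilon m)$. From (2.4),

$$c_0m\le Cnk\log\frac{4m}{nk}+O(\varepsilon m).$$

So $nk\ge c_2m$ for all small $\varepsilon$, with $c_2>0$ independent of $\varepsilon$. By (3.13),

$$n(r_{u_{3/4}}-r)\ge(c_2-O(\varepsilon))m.$$

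If $t^q\to0$, this contradicts (3.6). Otherwise (3.4), (3.13) and monotonicity give $n\Delta_L\ge\frac34c_2t^qm-O(\varepsilon m)$, which contradicts (3.12) for small $\varepsilon$. This proves (3.1).

Every feasible pair has the form $(L^*+H,S^*-H)$. If $H\ne0$, then $\mu(u)>0$ for some $u\in(0,1]$, so uniqueness follows. □

**Remark.** (i) The rank need only be known approximately. By (3.4) and (3.5), both $n\Delta_L$ and $\Delta_S$ are at least $-C\mathfrak m$. Hence (3.1) persists, with a smaller $c$, when $\gamma$ is multiplied by a factor in a fixed neighborhood of one.

(ii) Letting $q\to0$ in (3.1) shows that $(L^*,S^*)$ is also the unique feasible minimizer of $2(n-r)\operatorname{rank}L+\|S\|_0$.

## 4 Sharpness and Stability

**Theorem 4.1** (Sharpness). *Suppose that Assumption H holds and $\rho>(1-\delta)^2$. Then every measurable estimator based on $M$ returns $(L^*,S^*)$ with probability tending to zero, even if it is also given $r$ and $\Omega$.*

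*Proof.* W.h.p. $|\Omega|>(n-r)^2$. Given such an $\Omega$, the pair $(L^*,S^*)$ has an absolutely continuous law on a manifold of dimension $r(2n-r)+|\Omega|>n^2$. The analytic map $(L,S)\mapsto L+S$ has locally constant rank outside a null set, and there its fibers have positive dimension. The set on which the estimator succeeds meets each fiber in at most one point. It is null by Fubini's theorem. □

We now turn to the three-block form used in [10, 20], with exponent $q$ and our normalization:

$$\min_{L,S,T}\ J_q(L,S)+\frac\omega2\|T-M\|_F^2,\qquad\text{s.t. }L+S=T.\tag{4.1}$$

**Theorem 4.2** (Stability). *On the event of Theorem 3.1, let $q\le\min\{q_0,1\}$ and $M=L^*+S^*+N$, where $\|N\|_F\le\sigma n$ and $\sigma>0$. Let $\omega\ge2\sigma^{q-2}$. For every global minimizer $(\hat L,\hat S,\hat T)$ of (4.1) and every $u\in(0,1]$,*

$$\frac{\operatorname{rk}_u(\hat L-L^*)}{n}+\frac{\#\{e:|\hat L_e-L^*_e|\ge u\}}{n^2}\le\frac3c\Big(\frac\sigma u\Big)^q.$$

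*Proof.* Put $H=\hat L-L^*$ and $W=\hat T-M$, so that $S^*-H=\hat S-W-N$. Compare the minimizer with $(L^*,S^*+N,M)$ and use the subadditivity of $|x|^q$. This gives

$$\Delta\le2\sum_e|N_e|^q+\sum_e\Big(|W_e|^q-\frac\omega2W_e^2\Big).$$

The first sum is at most $n^2\sigma^q$ by Jensen's inequality. Each term of the second is at most $\sigma^q$. Now apply (3.1). □

## 5 Concluding Remarks

Under Assumption H, the curve $\rho=(1-\delta)^2$ is the threshold for exact recovery in robust PCA. At every point below it, the Schatten-$q$ plus $\ell_q$ model succeeds with a fixed positive $q$.

The proof gives no numerical value of $q_0$, so it does not decide the case $q=1/2$. It requires error magnitudes bounded away from zero and comparable to the entries of $L^*$, whereas the experiments in [10] use Gaussian errors on a smaller scale. It also leaves open whether ADMM, or any polynomial-time method, finds the global minimizer throughout the recovery region.
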